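# EIP-1559 with a Transaction Pool: A Halved Stability Threshold and a Square-Root Law for Full Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability analyses of EIP-1559 usually assume that a transaction which misses its block disappears. In practice it waits in a pool. We show that the pool changes the dynamics, even with stationary demand and non-strategic users. Let $T$ be the block limit, $d$ the step-size, and $\kappa$ the product of $d$ and the demand elasticity. In the non-atomic model started from an empty pool, carrying transactions over with any positive eviction tolerance moves the local stability threshold from $\kappa=2$ to $\kappa=1$.

With Poisson arrivals, positive tolerance and no expiry, the mean squared deviation of the normalized block load from its target is $\Omega(1/\log T)$ when $\kappa>1$. Under a no-overshoot condition, which for Pareto valuations is just $\kappa<1$, it is $T^{-1/2}$ up to logarithms. If the tolerance also exceeds $d/(1+d)$, the fraction of full blocks obeys the same square-root law, although it is exponentially small without a pool. Expiry after $L$ blocks lowers this fraction to $\exp(-\Theta(T/L^2))$, for $L$ between a constant and $c\sqrt{T/\log T}$.

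Finally, suppose that valuations are unbounded and nothing is evicted. Then every update rule that reacts to the last block at a fixed positive rate, has bounded downward steps and keeps the average load near its target produces full blocks with upper frequency $\Omega(1/\sqrt{T\log T})$.

## 1 Introduction

Under EIP-1559 [1], Ethereum posts a base fee for each block. The fee rises after a block that is more than half full and falls after one that is less than half full. As long as blocks stay below their limit, users face a posted price and bidding is simple. When a block is full, inclusion is again decided by a first-price auction on tips [2]. It therefore matters how often this happens when nothing in the market is changing.

Leonardos, Monnot, Reijsbergen, Skoulakis and Piliouras [3] asked when this mechanism stabilizes itself. They reduced it to a one-dimensional map, proved convergence for small step-sizes, and constructed markets in which it is chaotic. The reduction assumes that unserved transactions leave the pool, which they regarded as a harmless simplification. Their experiments, however, point elsewhere. Violent oscillations almost vanished when the pool evicted every transaction priced below the base fee, and they appeared at a similar rate for every positive eviction tolerance tested. The authors suggested that waiting transactions accumulate and become eligible together, but did not analyze this effect.

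Later work has largely treated stability and the pool separately. Strong oscillations were observed after the launch [4]. The long-run average load was shown to be near its target even under chaos [5]. Other posted-price rules were analyzed for impatient users [6]. A recent control-theoretic study [7] gives the single-chain stability criterion as *step-size times elasticity less than 2*, and leaves the pool out of its local analysis. For patient users, Babaioff and Nisan [8] prove welfare guarantees, which do not determine how individual blocks fluctuate. Nisan [9] and Penna and Schneider [10] study price fluctuations caused by pent-up demand, but their prices are chosen by successive monopolists. This leaves the question: *does EIP-1559 stabilize when transactions wait, and how long can they be allowed to wait?*

**Our results.** We use the Poisson model of [3], with non-strategic users, and add the eviction rule from its experiments. The pool drops a transaction when its bid is below $1-\tau$ times the base fee, or after it has waited $L$ blocks. There is no cap on the pool's size.

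Let $\kappa$ be the step-size $d$ times the demand elasticity at equilibrium. A global version $\kappa^+\ge\kappa$ is defined in (2). For Pareto valuations, $\kappa^+<1$ is equivalent to $\kappa<1$. The table gives the long-run behavior as the block limit $T$ grows, assuming $\kappa^+<1$. Its last two rows also assume $\tau>d/(1+d)$, which means $\tau>1/9$ for Ethereum.

| Pool | Fraction of full blocks | Mean squared load deviation |
|---|---|---|
| $L=0$ or $\tau=0$ | $e^{-\Omega(T)}$ | $O(T^{-1}\log T)$ |
| $L_0\le L\le c\sqrt{T/\log T}$ | $e^{-\Theta(T/L^2)}$ | $O(T^{-1/2}\sqrt{\log T})$ |
| $\sqrt{T\log T}\le L\le\infty$ | $T^{-1/2}$ up to logarithms | $T^{-1/2}$ up to logarithms |

Here $L_0$ and $c$ are constants. The last row is our main result (Theorem 3.7). Its variance statement holds for every $\tau>0$. It applies to markets in which the non-atomic dynamics converge from every initial fee (Theorem 3.6), and to arbitrarily small fixed step-sizes. Together with Theorem 3.8, it identifies $\sqrt T$ blocks, up to logarithms, as the critical lifetime of a pending transaction.

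For $\kappa>1$ and $\tau>0$, the non-atomic equilibrium is unstable as soon as $L\ge1$. Without expiry, the mean squared deviation in the Poisson model is then $\Omega(1/\log T)$ (Theorem 3.11). Theorem 3.13 extends the square-root lower bound to all responsive update rules with a controlled average load, for unbounded valuations and a pool that never evicts.

The reason for the square root is as follows. Noise moves the log base fee by about $T^{-1/2}$ per block. A band of that width just below the recent minimum of the fee collects a full block of transactions in about $\sqrt T$ rounds. The fee must keep returning to its recent minimum, and on each return it has a substantial chance of falling through the band.

We borrow the telescoping of the log base fee from [5]; see also [8]. Our Lyapunov function rests on the correspondence between prices and queue lengths that is familiar from congestion control [11]. The accumulation of a queue at a critical priority also occurs in rank-based models of self-organized criticality [12].

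## 2 Model

### 2.1 Transaction Fee Market and EIP-1559

All transactions have the same size. A block holds at most $T=2n$ of them, and the target is $n$. We measure all quantities of transactions in units of $n$, so block $t$ has a *load* $g_t\in[0,2]$. It is *full* if $g_t=2$. For a step-size $d\in(0,1)$, the base fee follows
$$b_{t+1}=b_t\bigl(1+d(g_t-1)\bigr).$$

### 2.2 Behavioral Model: Users, Miners and the Pool

In each round, independently of the past, a Poisson number of transactions with mean $\lambda T$ arrives, where $\lambda>1/2$. Their valuations are independent with distribution $F$. The support of $F$ is an interval in $[0,\infty)$, and $F$ has a density that is continuous and positive on the interior of this interval. Users bid their valuations, and the minimum tip is normalized to zero.

The market-clearing fee $b^*$ solves $2\lambda(1-F(b^*))=1$. The *level* of a fee or valuation $b$ is $\ln(b/b^*)$, and $x_t$ is the level of $b_t$. Let $A_t(x)$ be the quantity arriving in round $t$ with level at least $x$. Its mean is
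$$D(x)=2\lambda\bigl(1-F(b^*e^x)\bigr),\qquad D(0)=1 .$$

A *pool policy* consists of a tolerance $\tau\in[0,1]$ and a lifetime $L\in\{0,1,\dots,\infty\}$. Put $\theta=-\ln(1-\tau)$. The pool starts empty, $x_0$ is arbitrary, and round $t$ proceeds as follows.

1. The new arrivals join the pool.
2. Transactions of level below $x_t-\theta$ are evicted.
3. Transactions of level at least $x_t$ are *eligible*. The miner includes all of them if they fit. Otherwise the miner selects $T$ of them by any rule that does not use future arrivals.
4. Transactions that arrived in round $t-L$ or earlier expire.

The theory in [3] is the case $L=0$. Let $W_t(x)$ be the quantity of level at least $x$ carried into round $t$. Then
$$g_t=\min\{2,\,W_t(x_t)+A_t(x_t)\},\qquad x_{t+1}=x_t+\psi(g_t),\qquad \psi(g)=\ln(1+d(g-1)).\tag{1}$$
We write $\mathcal F_t$ for the history before the arrivals of round $t$. It determines $x_t$ and $W_t$.

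Let $\mathrm{fr}_N\{\cdot\}$ be the fraction of rounds $t<N$ with a given property. For $h\in(0,1]$, an *$h$-spike* is a block with $g_t\ge1+h$, so a $1$-spike is a full block. We denote by $\underline\varphi_h,\overline\varphi_h$ the lower and upper limits of $\mathrm{fr}_N\{g_t\ge1+h\}$. Likewise, $\underline V,\overline V$ are the lower and upper limits of $\frac1N\sum_{t<N}(g_t-1)^2$.

### 2.3 Non-Atomic Model and Stability Parameters

In the *non-atomic model*, transactions are divisible and $A_t=D$. Without a pool, it is the iteration of
$$G(x)=x+\psi(\min\{2,D(x)\}).$$
Let $\alpha=-D'(0)>0$ be the elasticity at $b^*$, and define
$$\kappa=d\alpha,\qquad \kappa^+=d\,\sup_{x>0}\frac{1-D(x)}{1-e^{-x}}\ \ge\ \kappa .\tag{2}$$
Since $G'(0)=1-\kappa$, the local stability threshold without a pool is $\kappa=2$. The condition $\kappa^+<1$ ensures that $G$ never overshoots the equilibrium from above. In every market it holds for all sufficiently small $d$.

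**Example 2.1.** For Pareto valuations, $D(x)=e^{-\alpha x}$ on $x\ge0$, and $\kappa^+=d\max\{\alpha,1\}$. Hence $\kappa^+<1$ if and only if $\kappa<1$. For uniform valuations, the supremum in (2) is attained at the top of the support, and $\kappa^+=\kappa+d$.

## 3 Analysis

Statements about the Poisson model hold almost surely, for all sufficiently large $n$. The positive constants $c,C$ may change from line to line. They and the threshold on $n$ may depend on $d,\lambda,F,\tau,h$, but not on $L$, $x_0$ or the miners' choices, and $c,C$ do not depend on $n$. Unless stated otherwise, $o(1)$ refers to $N\to\infty$.

### 3.1 Preliminaries

Fix $r_0\in(0,1/\alpha]$ such that $\alpha/2\le -D'\le2\alpha$ on $[-r_0,r_0]$. Put $\Delta=-\ln(1-d)$. On $[0,2]$ we have
$$\frac d2\le\psi'\le\frac d{1-d},\qquad -\Delta\le\psi(g)\le d(g-1)-\frac{d^2}4(g-1)^2.\tag{3}$$

The *noise* in round $t$ is $e_t=\sup_x|A_t(x)-D(x)|$. These variables are i.i.d. Since $nA_t(x)$ is a unit Poisson process evaluated at $nD(x)\le2\lambda n$, Doob's inequalities and Cauchy–Schwarz give
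$$\mathbb E e_t^2\le C/n,\qquad p(u):=\mathbb E\bigl[(1+e_t)\mathbf 1\{e_t>u\}\bigr]\le Ce^{-cnu^2}\quad(0<u\le1).\tag{4}$$
We fix $u_*=C_*\sqrt{\ln n/n}$, with $C_*$ large enough that $p(u_*)\le n^{-3}$. Waiting transactions can only increase the load, so
$$x_{t+1}\ge G(x_t)-\tfrac d{1-d}\,e_t .\tag{5}$$

We use two further facts repeatedly. First, a block that is not full leaves no transaction of level at least $x_t$ in the pool. Second, suppose that $Z_t\ge0$ satisfies $Z_{t+1}\le(Z_t-a)_++J_t$, where $a\in(0,1]$ and $J_t\in\{0\}\cup[1,\infty)$. Then
$$\mathrm{fr}_N\{Z_t>0\}\le\frac2{aN}\sum_{t<N}J_t+o(1).\tag{6}$$
This follows by summing $\lceil Z_{t+1}/a\rceil\le\lceil Z_t/a\rceil-\mathbf 1\{Z_t>0\}+2J_t/a$.

The first lemma adapts the telescoping argument of [5] to our model and keeps its quadratic term.

**Lemma 3.1 (Average load).** *For every pool policy, all limit points of the average load lie in $[1,\,2\Delta/(\Delta+\psi(2))]$, and*
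$$\overline V\le\frac4d\,\limsup_N\frac1N\sum_{t<N}(g_t-1).$$

*Proof.* We first show that $x_N/N\to0$. When $x_t\le-r_0$, the increment of $x_t$ is at least $\xi_t=\psi(\min\{2,A_t(-r_0)\})$. These variables are i.i.d., with positive mean for large $n$. Considering the last visit above $-r_0$ and using the strong law,
$$x_N\ge\min\{x_0,-r_0-\Delta\}+\min_{s\le N}\sum_{s\le t<N}\xi_t\ge-o(N).$$
For any $v$, the blocks after the last visit below $v$ contain only transactions of level at least $v$. Hence $x_N\le\max\{x_0,v+d\}+d\sum_{t<N}A_t(v)$. So $\limsup x_N/N\le dD(v)$, which tends to $0$ as $v\to\infty$.

The average of $\psi(g_t)$ therefore tends to $0$. Both claims now follow from (3) and the chord bound $\psi(g)\ge-\Delta+(\Delta+\psi(2))g/2$. ∎

The fee alone cannot serve as a Lyapunov function, because waiting demand may push it up later. We add that demand to the fee by setting
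$$H_t^v=x_t+d\,W_t(v).$$

**Lemma 3.2 (Ceiling).** *Consider any pool policy. If $x_t\ge v$, then*
$$H^v_{t+1}\le H^v_t+d(A_t(v)-1)-\tfrac{d^2}4(g_t-1)^2.\tag{7}$$
*Further, let $0<v\le r_0$, $0<u\le\alpha v/4$ and $h\in(0,1]$. Put $Z_t=(H_t^v-v-\psi(1+h))_+$. Then $Z_{t+1}\le(Z_t-\kappa v/4)_+$, unless $e_t>u$ or block $t$ is an $h$-spike with $x_t<v$. With $C$ independent of $u,v,h$,*
$$\mathrm{fr}_N\{Z_t>0\}\le\frac Cv\Bigl(\mathrm{fr}_N\{x_t<v,\ g_t\ge1+h\}+p(u)\Bigr)+o(1).\tag{8}$$

*Proof.* If $x_t\ge v$, every included transaction has level at least $v$. Thus $W_{t+1}(v)\le W_t(v)+A_t(v)-g_t$, and (3) gives (7). If also $e_t\le u$, then $A_t(v)-1\le-\alpha v/4$, so $H^v$ falls by at least $\kappa v/4$.

If $x_t<v$ and $g_t<1+h$, the block is not full. Then $W_{t+1}(v)=0$ and $H^v_{t+1}=x_{t+1}<v+\psi(1+h)$, so $Z_{t+1}=0$.

In the exceptional rounds, $H^v$ increases by at most $d+dA_t(v)\le2+e_t$. Apply (6) with $J_t=3+e_t$ in those rounds, and use the strong law. ∎

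**Lemma 3.3 (Floor).** *Let $\kappa^+<1$. There are constants $K,u_0>0$ such that the following holds for every pool policy and every $0<u\le u_0$. If $e_t\le u$, then*
$$x_{t+1}\ge\min\{x_t+u,\,-Ku\},\qquad\text{and}\qquad x_{t+1}\ge(1-\kappa^+)x_t-Ku\ \text{ when }x_t\ge0 .$$
*Consequently, $\mathrm{fr}_N\{x_t<-Ku\}\le Cp(u)/u+o(1)$.*

*Proof.* For $x\ge0$, definition (2) and convexity give
$$e^{G(x)}\ge\kappa^++(1-\kappa^+)e^x\ge e^{(1-\kappa^+)x}.$$
For $x\le0$, we have $G(x)\ge x+c\min\{|x|,1\}$.

Put $K_1=d/(1-d)$, $K_2=(K_1+1)/c$, $K=K_1+K_2$ and $u_0=\min\{1,1/K_2\}$. If $x_t\le-K_2u$, then (5) gives $x_{t+1}\ge x_t+u$. Otherwise $G(x_t)\ge-K_2u$, and (5) gives $x_{t+1}\ge-Ku$. The bound for $x_t\ge0$ also follows from (5). Finally, apply (6) to $(-Ku-x_t)_+$ with $a=u$ and $J_t=(1+\Delta)\mathbf 1\{e_t>u\}$. ∎

The last lemma says that a noisy fee cannot approach a level often without also falling through it. We state it for general update rules.

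**Definition 3.4 (Responsive rule).** A rule is *$(\rho,\Delta_0)$-responsive* if $x_{t+1}=R_t(g_t)$, where the function $R_t$ is $\mathcal F_t$-measurable and
$$R_t(g)-R_t(g')\ge\rho(g-g')\ \text{ for }g\ge g',\qquad R_t(0)\ge x_t-\Delta_0 .$$

Such a rule may use the whole history, the contents of the pool before round $t$, and the true demand curve. EIP-1559 is $(d/2,\Delta)$-responsive.

**Lemma 3.5 (Overshoot).** *Consider a $(\rho,\Delta_0)$-responsive rule. Let $y_t\in[-\infty,\bar y]$ be $\mathcal F_t$-measurable, where $D(\bar y+\Delta_0)\ge c_0>0$. Let $w>0$, and suppose that $j=\lceil nw/\rho\rceil\le c_0n/4$. Then*
$$\mathrm{fr}_N\{x_{t+1}<y_t-w\}\ge q\,\bigl(\mathrm{fr}_N\{x_{t+1}<y_t,\ g_t<2\}-n^{-3}\bigr)-o(1),$$
*where $q=\exp\bigl(-C(j^2/n+j\sqrt{\ln n/n})\bigr)$. Here $C$ and the threshold on $n$ depend only on $c_0$ and $\lambda$.*

*Proof.* Given $\mathcal F_t$, the count $X=nA_t(x_t)$ is Poisson with mean $\mu=nD(x_t)$. By monotonicity, the event $\{x_{t+1}<y_t,\ g_t<2\}$ has the form $\{X\le k\}$ for an $\mathcal F_t$-measurable integer $k$. If it is nonempty, then $x_t\le\bar y+\Delta_0$, so $c_0n\le\mu\le2\lambda n$. By responsiveness, $X\le k-j$ implies $x_{t+1}<y_t-w$.

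Put $r=\sqrt{6\mu\ln n}$. Then $\mathbb P(X<\mu-r)\le n^{-3}$, and $r+j\le\mu/2$ for large $n$. For every integer $i\ge\mu-r$,
$$\frac{\mathbb P(X=i-j)}{\mathbb P(X=i)}=\frac{i(i-1)\cdots(i-j+1)}{\mu^j}\ge\Bigl(1-\frac{r+j}\mu\Bigr)^j\ge e^{-2j(r+j)/\mu}\ge q .$$
Summing over $\mu-r\le i\le k$ gives $\mathbb P(X\le k-j)\ge q(\mathbb P(X\le k)-n^{-3})$. The strong law for bounded martingale differences turns these conditional probabilities into frequencies. ∎

### 3.2 Convergence to Equilibrium

Below the threshold, the non-atomic dynamics still converge when there is a pool. However, exponential convergence can be lost.

**Theorem 3.6.** *Consider the non-atomic model with any pool policy.*

*(a) If $\kappa<1$ and $|x_0|$ is small enough, then $|x_t|\le|x_0|$ for all $t$, and $(x_t,g_t)\to(0,1)$.*

*(b) If $\kappa^+<1$, then $(x_t,g_t)\to(0,1)$ for every $x_0$.*

*(c) In either case, if $\tau>0$, $L=\infty$ and $x_0>0$, then $\sum_tx_t=\infty$.*

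*Proof.* Suppose first that $x_t\ge0$ for all large $t$. By (7) with $v=0$, the nonnegative quantity $H_t^0$ then falls by at least $d^2(g_t-1)^2/4$ per round. Hence $g_t\to1$. For any $v,h$ in Lemma 3.2, there are only finitely many exceptional rounds, so eventually $Z_t=0$ and $x_t\le v+dh$. Thus $x_t\to0$.

(a) For small $x\ne0$, we have $0<G(x)/x<1$. If $x_0<0$, induction shows that no waiting transaction is ever eligible and that $x_{t+1}=G(x_t)$ increases to $0$. If $x_0\ge0$, induction using (5) and (7) gives $0\le G(x_t)\le x_{t+1}\le H^0_{t+1}\le x_0$, and the first paragraph applies.

(b) By (5) and the bounds on $G$ in Lemma 3.3, a nonnegative level stays nonnegative. A trajectory that stays negative increases to $0$.

(c) All $x_t$ are positive by (5). For large $t$, no block is full and no transaction of nonnegative level is evicted. Therefore
$$H^0_{t+1}-H^0_t=\psi(g_t)-d(g_t-1)\ge-C(x_{t+1}-x_t)^2\ge-C(x_t+x_{t+1})H_t^0,$$
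where we used $x_t,x_{t+1}\in(0,H_t^0]$. If $\sum x_t<\infty$, then $H^0_t$ has a positive limit, and so does $W_t(0)$. But
$$W_{t+1}(0)\le(t+1)(1-D(x_t))\le2\alpha(t+1)x_t$$
for large $t$. So $\liminf tx_t>0$, which contradicts summability. ∎

### 3.3 The Square-Root Law

We now return to Poisson arrivals, in the markets where Theorem 3.6 gives global convergence.

**Theorem 3.7.** *Let $\kappa^+<1$ and $h\in(0,1]$.*

*(a) For every pool policy, $h^2\overline\varphi_h\le\overline V\le C\sqrt{\ln n/n}$.*

*(b) Suppose that $(1-\tau)(1+dh)<1$. There is a constant $L_0$ such that, for $L\ge L_0$ and $\ell=\min\{L,\lceil\sqrt{n\ln n}\rceil\}$,*
$$\underline\varphi_h\ge\frac c{\ell\ln n}\exp\Bigl(-C\Bigl(\frac n{\ell^2}+\frac{\sqrt{n\ln n}}\ell\Bigr)\Bigr).$$

*In particular, if $(1-\tau)(1+dh)<1$ and $L\ge\sqrt{n\ln n}$, then each of $\underline\varphi_h,\overline\varphi_h,\underline V,\overline V$ lies between*
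$$c\,n^{-1/2}(\ln n)^{-3/2}\qquad\text{and}\qquad C\,n^{-1/2}(\ln n)^{1/2}.$$

Every $\tau>0$ admits some $h>0$ in (b). Full blocks, $h=1$, are covered when $\tau>d/(1+d)$.

*Proof of (a).* Blocks with $x_t\ge-Ku_*$ contain only transactions of level at least $-Ku_*$. Hence
$$\frac1N\sum_{t<N}g_t\le\frac1N\sum_{t<N}A_t(-Ku_*)+2\,\mathrm{fr}_N\{x_t<-Ku_*\}.$$
By Lemma 3.3, the right side is at most $1+2\alpha Ku_*+Cn^{-3}/u_*+o(1)$. Now apply Lemma 3.1. ∎

*Proof of (b).* Set
$$\eta=\frac{16}{\alpha\ell},\qquad v=\frac{4u_*}\alpha+\eta,\qquad k=\Bigl\lceil\frac{v+Ku_*}\eta\Bigr\rceil,\qquad M=(k+1)\ell .$$
Then $k\le C\ln n$. The hypothesis on $\tau$ says that $\psi(1+h)<\theta$, and (2) gives $D(\Delta)\ge1-\kappa^+$. For $L_0$ and $n$ large, we therefore have
$$v+Ku_*+\eta<\min\{r_0,\ \theta-\psi(1+h)\},\qquad D(v+\eta+\Delta)\ge\frac{1-\kappa^+}2.\tag{9}$$

For $t\ge\ell-1$, let $m_t$ be the minimum of $x_{t-\ell+1},\dots,x_t$, provided that this minimum lies in $[-Ku_*,v)$ and their maximum is at most $v+\psi(1+h)$. In all other cases let $m_t=-\infty$. Note that $m_t$ is $\mathcal F_t$-measurable.

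Write $\phi_N=\mathrm{fr}_N\{g_t\ge1+h\}$. It suffices to treat those $N$ for which $\phi_N\le c_1/M$, where $c_1$ is a small constant, because the claimed bound already holds for the others.

*Step 1: the fee often returns to its recent minimum.* Take $Z_t$ from Lemma 3.2 with $u=u_*$. Call a window $[s,s+M)$ *quiet* if $Z_s=0$, $x_s\ge-Ku_*$, and it contains no $h$-spike and no round with $e_t>u_*$. By (8) and Lemma 3.3, the fraction of starting times $s<N$ whose window is not quiet is at most
$$(M+C/v)(\phi_N+n^{-3})+Cn^{-3}/u_*+o(1).$$
Since $1/v\le CM$, this is at most $1/2$ when $c_1$ is small and $n,N$ are large.

Throughout a quiet window, the same lemmas give
$$-Ku_*\le x_t\le H_t^v\le v+\psi(1+h).$$
Moreover, any $\ell$ consecutive rounds in it include one with $x_t<v$. Otherwise, by (7), $H^v$ would fall by at least $(\ell-1)\kappa v/4\ge2d>\psi(1+h)$ between the first and the last of them, and would end below $v$. Thus $m_t$ is finite for $s+\ell-1\le t<s+M$.

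Suppose that $x_{t+1}\ge m_t+\eta$ for all $s+\ell-1\le t<s+M-1$. Then $m_t$ is nondecreasing and gains at least $\eta$ every $\ell$ rounds. It follows that $m_{s+M-1}\ge-Ku_*+k\eta\ge v$, a contradiction. So every quiet window contains a round with $x_{t+1}<m_t+\eta$, and its block is not full. Each round belongs to at most $M$ windows. Hence
$$\mathrm{fr}_N\{x_{t+1}<m_t+\eta,\ g_t<2\}\ge\frac1{2M}-o(1).$$

*Step 2: some of these returns overshoot.* Apply Lemma 3.5 with $y_t=m_t+\eta$ and $w=2\eta$. Here $j\le Cn/\ell$, so its hypotheses hold by (9) when $L_0$ is large. We obtain
$$\mathrm{fr}_N\{x_{t+1}<m_t-\eta\}\ge\frac q{4M}-o(1),\qquad q\ge\exp\Bigl(-C\Bigl(\frac n{\ell^2}+\frac{\sqrt{n\ln n}}\ell\Bigr)\Bigr).$$

*Step 3: an overshoot fills the next block.* Suppose that $x_{t+1}<m_t-\eta$. Consider the transactions that arrived in rounds $t-\ell+1,\dots,t$ with level in $[m_t-\eta,m_t)$. None was eligible in those rounds. None was evicted, by (9) and the definition of $m_t$. None has expired, since $\ell\le L$. All of them are eligible in round $t+1$.

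Their band contains a cell $[i\eta/2,(i+1)\eta/2)\subset[-r_0,r_0]$ with $i\in\mathbb Z$, and there are at most $C\ell$ such cells. Over $\ell$ rounds, each cell receives a Poisson number of transactions with mean at least $n\ell\alpha\eta/4=4n$. The probability that some cell receives fewer than $2n$ is at most $C\ell e^{-n/2}$. These failure events are stationary in $t$ and have finite-range dependence, so the strong law applies to them. Outside them, block $t+1$ is full. Therefore
$$\phi_N\ge\frac q{4M}-C\ell e^{-n/2}-o(1).$$
For $L_0$ and $n$ large, $q\ge e^{-n/4}$, so the second term is negligible. Since $M\le C\ell\ln n$, the claim follows. ∎

### 3.4 How Long Can Transactions Wait?

Theorem 3.7 shows that no fixed positive tolerance prevents the square-root law for $V$. Next we show that a limit on the age of transactions suppresses spikes, whatever the tolerance.

**Theorem 3.8.** *Let $\kappa^+<1$. For every $\tau$, every finite $L$ and every $h\in(0,1]$,*
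$$\overline\varphi_h\le C\Bigl(\frac{L+1}h\Bigr)^2\exp\Bigl(-\frac{c\,nh^2}{(L+1)^2}\Bigr),$$
*with constants independent of $h$. If $\tau=0$, the bound for $L=0$ holds for every lifetime. If $\tau=0$ or $L=0$, then also $\overline V\le C\ln n/n$.*

*Proof.* Let $u$ be small and $v=4u/\alpha$. Call a round $t>L$ *regular* if $x_{t-1}\ge-Ku$ and $e_r\le u$ for $t-L-1\le r\le t$. In a regular round, $x_t\ge-Ku$ by Lemma 3.3.

Suppose that $t$ is regular and $x_t<v$. Lemma 3.3 gives $x_{t-1}\le Cu$. Also $\psi(g_{t-1})\le v+Ku<\psi(2)$, so block $t-1$ was not full. Every eligible transaction carried into round $t$ therefore has level in $[-Ku,Cu]$, and it arrived in the last $L$ rounds. Hence $W_t(x_t)\le CLu$, and
$$g_t<1+C_2(L+1)u$$
for a constant $C_2$. Choose $u=h/(C_2(L+1))$, after enlarging $C_2$ so that this value is always small enough.

Every $h$-spike with $x_t<v$ now occurs in an irregular round. By Lemma 3.3, irregular rounds have upper frequency at most $(L+2)p(u)+Cp(u)/u\le Cp(u)/u$. By (8), rounds with $Z_t>0$ have upper frequency at most $Cp(u)/u^2$.

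In a regular round with $Z_t=0$ and $x_t\ge v$, we have $dW_t(v)\le\psi(1+h)\le dh$ and $A_t(v)<1$. So that block is not an $h$-spike either. Thus $\overline\varphi_h\le Cp(u)/u^2$, and (4) gives the stated bound.

If $\tau=0$, a block that is not full empties the pool, so the argument for $L=0$ applies. Finally, for $L=0$ or $\tau=0$, take $u=u_*$ and $h=C_2u_*$. A regular round with $Z_t=0$ has $|x_t|\le Cu_*$ and $|g_t-1|\le Cu_*$. The other rounds have upper frequency $O(n^{-2})$, so $\overline V\le Cu_*^2$. ∎

Under the hypotheses of Theorem 3.7(b), the two theorems have matching exponents:
$$e^{-Cn/L^2}\le\underline\varphi_h\le\overline\varphi_h\le e^{-cn/L^2}\qquad\text{for }L_0\le L\le c\sqrt{n/\ln n}.$$

**Example 3.9.** The experiments in [3] use $d=1/8$, uniform valuations on $[10,100]$, and initial arrival rates $\lambda\in\{1,1.5,2\}$. The corresponding stationary markets have $\kappa^+=5\lambda/18<0.56$, so the pool-free map converges globally and is not chaotic. For $\tau=0$, Theorem 3.8 makes full blocks exponentially rare. The other tolerances tested, $1/3$, $2/3$ and $1$, all exceed $1/9$, and without expiry all obey the same square-root law. This agrees with the pattern reported there. The comparison is only qualitative, since those simulations also include changing demand, random block times, wallet heuristics and a capped pool.

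### 3.5 Instability

When $\kappa>1$, a fee slightly above $b^*$ overshoots it. The next block then serves two rounds of the demand between the two fees, and the fee rebounds above its starting point. Call round $t$ *clear* if $W_t(x_t)=0$.

**Lemma 3.10 (Amplification).** *Let $\kappa>1$, $\tau>0$ and $L\ge1$. There are $\beta>0$, $\gamma\in(0,1]$ and $\Lambda>1$ such that, for all small $\varepsilon>0$, the following hold on any stretch of a trajectory that lies in $I=[-\varepsilon,\varepsilon]$.*

*(i) If $x_{t+1}\ge x_t$, then round $t+1$ is clear.*

*(ii) If $x_t<0$ and $e_t\le\beta|x_t|$, then $x_{t+1}\ge\gamma|x_t|$ and round $t+1$ is clear.*

*(iii) If round $t$ is clear, $x_t>0$ and $e_t,e_{t+1}\le\beta x_t$, then $x_{t+2}\ge\Lambda x_t$ and round $t+2$ is clear.*

*Proof.* Take $2\varepsilon<\min\{\theta,\psi(2)\}$. Then a block with $x_t,x_{t+1}\in I$ is not full, and no transaction with level in $I$ is evicted while the fee is in $I$. This gives (i).

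In the rest of this proof, $o(1)$ refers to $\varepsilon,\beta\to0$. In case (ii), inequality (5) gives $x_{t+1}\ge(\kappa-1-o(1))|x_t|$.

In case (iii), $g_t=A_t(x_t)$, so $x_{t+1}=(1-\kappa+o(1))x_t<0$. The arrivals of round $t$ with level in $[x_{t+1},x_t)$ remain in the pool. Hence
$$g_{t+1}\ge A_{t+1}(x_{t+1})+A_t(x_{t+1})-A_t(x_t)=1+\alpha(2\kappa-1+o(1))x_t .$$
It follows that $x_{t+2}\ge\bigl(1+2\kappa(\kappa-1)+o(1)\bigr)x_t$. The claims that rounds are clear follow from (i). ∎

**Theorem 3.11.** *Let $\kappa>1$ and $\tau>0$.*

*(a) In the non-atomic model with $L\ge1$, there is $\varepsilon>0$ such that every trajectory with $0<|x_0|\le\varepsilon$ leaves $[-\varepsilon,\varepsilon]$.*

*(b) In the Poisson model with $L=\infty$, there is a constant $h>0$ such that $\underline\varphi_h\ge c/\ln n$. In particular, $\underline V\ge c/\ln n$.*

*Proof.* Part (a) follows by iterating Lemma 3.10, since round $0$ is clear and there is no noise.

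For (b), fix $\varepsilon\le r_0$ small enough for Lemma 3.10. We also require that $1/2\le D\le3/2$ and $-2\kappa\le G'<0$ on $I$, and that $|\psi'(g)-d|\le d/6$ whenever $|\psi(g)|\le2\varepsilon$. We first show that, from any history with $x_t\in I$, the fee leaves $I$ within $C\ln n$ rounds with probability at least $c$. The difficulty is that the pool at time $t$ is arbitrary, and the fee might slide down through it without a clear round.

*Step 1: long descents are unlikely.* Put $j_0=\lceil48/\kappa\rceil$, $s=t+j_0$ and $k=\lceil\log_2n\rceil$. We claim that, given $\mathcal F_t$, the event
$$\varepsilon\ge x_t>x_{t+1}>\dots>x_{s+k+1}\ge-\varepsilon\tag{10}$$
has probability at most $1/2$.

Apply a Chernoff bound to each cell of a grid of mesh $n^{-2/3}/4$. With probability tending to $1$ as $n\to\infty$, the arrivals of rounds $t,\dots,s-1$ put a quantity at least $j_0\alpha|J|/8\ge6|J|/d$ in every interval $J\subset I$ of length $|J|\ge n^{-2/3}$. Assume this event, and that (10) holds up to $x_s$. Those of these arrivals that have level in $[-\varepsilon,x_s)$ are then still in the pool.

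Condition on $\mathcal F_s$, on the arrivals of round $s$ below $x_s$, and on all later arrivals. While the trajectory stays in $I$, it is determined by the single count $X=nA_s(x_s)$, which is Poisson with mean at least $n/2$.

Suppose that two values $X,X'$ with $|X-X'|\ge n^{2/5}$ both produce (10). Using primes for the second trajectory, put
$$S_r=\sum_{i=s}^r(g_i-g_i'),\qquad S_{s-1}=0 .$$
Then $|S_s|\ge n^{-3/5}$. During a descent, blocks $s,\dots,r$ together include exactly the available transactions of level at least $x_r$. So $|S_r-S_s|$ is the available quantity between $x_r$ and $x'_r$. For $s<r\le s+k$, this gives
$$|S_r|\ge\frac6d\,|x_r-x_r'|-|S_s|\qquad\text{whenever }|x_r-x_r'|\ge n^{-2/3}.\tag{11}$$
By the mean value theorem,
$$x_{r+1}-x_{r+1}'=\sum_{i=s}^ra_i(S_i-S_{i-1}),\qquad|a_i-d|\le d/6 .$$
Suppose that $|S_i|\ge2|S_{i-1}|$ for $s\le i\le r$, which is true for $r=s$. Then $\sum_{i\le r}|S_i-S_{i-1}|\le3|S_r|$, and hence
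$$|x_{r+1}-x'_{r+1}|\ge\frac d2|S_r|\ge n^{-2/3}.$$
If $r<s+k$, then (11) gives $|S_{r+1}|\ge3|S_r|-|S_s|\ge2|S_r|$. By induction, $|x_{s+k+1}-x'_{s+k+1}|\ge(d/2)2^kn^{-3/5}>2\varepsilon$, a contradiction.

The values of $X$ that produce (10) therefore lie in an interval of length $n^{2/5}$. Such an interval has probability $O(n^{-1/10})$, which proves the claim. By Lemma 3.10(i), with probability at least $1/2$, the fee leaves $I$ or a clear round occurs within $C\ln n$ rounds.

*Step 2: a clear round starts the amplification.* Let $B$ be a large constant. Let $\sigma\ge t$ be the first clear round, and suppose that $x_\sigma\in I$. If $x_\sigma>-B/\sqrt n$, then $G(x_\sigma)\le2\kappa B/\sqrt n$. By the central limit theorem, with probability at least $c(B)>0$,
$$D(x_\sigma)-A_\sigma(x_\sigma)\ge\frac{2(2\kappa+1)B}{d\sqrt n},$$
and in that case $x_{\sigma+1}\le-B/\sqrt n$. So with probability at least $c(B)$, we reach a stopping time $r\in\{\sigma,\sigma+1\}$ with $x_r\le-B/\sqrt n$.

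By (4) and Chebyshev's inequality, the conditional probability that
$$e_{r+i}\le\beta\gamma B\Lambda^{i/2-1}/\sqrt n\qquad\text{for all }i\ge0$$
is at least $1-CB^{-2}\sum_i\Lambda^{-i}$. This exceeds $1/2$ for large $B$. On this event, Lemma 3.10 gives $x_{r+1+2j}\ge\gamma B\Lambda^j/\sqrt n$ for as long as the trajectory stays in $I$. So it leaves $I$ within $C\ln n$ further rounds.

*Step 3: leaving $I$ requires spikes.* Divide time into windows of length $C\ln n$. Steps 1 and 2 and the martingale strong law give
$$\mathrm{fr}_N\{|x_t|>\varepsilon\}\ge c/\ln n-o(1).$$
Apply Lemma 3.2 with $v=\varepsilon/2$, $u=\alpha\varepsilon/8$ and $h=\min\{\varepsilon/2,\alpha\varepsilon/4\}$. If $x_t>\varepsilon$, then $Z_t>0$. If $x_t<-\varepsilon$ and $e_t\le u$, then block $t$ is an $h$-spike. By (8),
$$\mathrm{fr}_N\{|x_t|>\varepsilon\}\le C\,\mathrm{fr}_N\{g_t\ge1+h\}+Ce^{-cn}+o(1).$$
Comparing the two bounds proves (b). ∎

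**Example 3.12.** At $d=1/8$, Theorems 3.6(a) and 3.11(a) put the critical elasticity at $8$, while the pool-free criterion puts it at $16$. The study [7] quotes an elasticity estimate of $12.45$ for Ethereum and concludes that Ethereum is inside the stable region. If that figure is taken as the elasticity of newly arriving demand, then $\kappa\approx1.56$. In our model, the equilibrium is then unstable for every $\tau>0$ and $L\ge1$.

### 3.6 General Update Rules

One might hope to avoid the square-root law by using exponential updates, adaptive step-sizes or information about the pool. For a pool that keeps everything, none of these helps as long as the rule stays responsive and controls the average load.

**Theorem 3.13.** *Let $\tau=1$ and $L=\infty$, and let $F$ have unbounded support. Fix $\Delta_0>0$ and $0<a_-<a_+<2\lambda$. There is $c>0$, depending only on $\lambda,F,\Delta_0,a_\pm$, with the following property. Let $\rho\in(0,1]$, let $n$ be large enough in terms of $\rho$ and these parameters, and consider any $(\rho,\Delta_0)$-responsive rule. Almost surely, if all limit points of the average load lie in $[a_-,a_+]$, then*
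$$\overline\varphi_1\ge\frac{c\,\rho}{\sqrt{n\ln n}} .$$

*Proof.* Choose levels $v_-<v_+$ with $a_+<D(v_-)<2\lambda$ and $0<D(v_+)<a_-/2$. There is $f>0$ such that $-D'\ge f$ on a neighborhood of $[v_-,v_+]$. Let $z$ be the lower limit of $x_t$ along the blocks that are not full, with $z=\infty$ if there are only finitely many.

If $z<v_-$, then infinitely often all arrivals so far of level at least $v_-$ have been included. The average load then has a limit point at least $D(v_-)>a_+$, which is excluded.

If $z>v_+$, then all but finitely many non-full blocks contain only transactions of level at least $v_+$. Hence $a_-\le D(v_+)+2\overline\varphi_1$, and $\overline\varphi_1\ge a_-/4$.

It remains to treat $z\in[v_-,v_+]$. Put $\eta=\rho/\sqrt{n\ln n}$, and choose $v\in\eta\mathbb Z$ with $v-2\eta\le z<v-\eta$. There are finitely many possible values of $v$, so the almost sure statements below hold for all of them at once.

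For infinitely many $N$, block $N-1$ is not full and $x_{N-1}<v-\eta$. For such $N$, every arrival so far with level in $[v-\eta,v)$ has been included, necessarily by a block with $x_t<v$. Each block has load at most $2$, so along these $N$,
$$\mathrm{fr}_N\{x_t<v\}\ge f\eta/2-o(1).$$
Apply Lemma 3.5 with $y_t=v$, $w=3\eta$ and $c_0=D(v_++1+\Delta_0)>0$. Here $j=\lceil3\sqrt{n/\ln n}\rceil$, so $q\ge c$. By the definition of $z$, all but finitely many blocks with $x_t<v-3\eta$ are full. Writing $\phi_N=\mathrm{fr}_N\{g_t=2\}$, we get
$$\phi_N\ge q\,\bigl(f\eta/2-\phi_N-n^{-3}\bigr)-o(1)$$
along the same $N$. Rearranging proves the theorem. ∎

**Corollary 3.14.** *Let $\lambda\ge1$, $\tau=1$ and $L=\infty$, and let $F$ have unbounded support. For every step-size $d\in(0,1)$, EIP-1559 has $\overline\varphi_1\ge c/\sqrt{n\ln n}$.*

*Proof.* The rule is $(d/2,\Delta)$-responsive. By Lemma 3.1, the limit points of its average load lie in a fixed compact subinterval of $(0,2)$. ∎

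For fixed $\rho\le d/2$ and $\Delta_0\ge\Delta$, in these markets with $\kappa^+<1$, Theorem 3.7(a) shows that EIP-1559 itself meets the bound of Theorem 3.13 up to a factor $O(\ln n)$.

## 4 Conclusions

Leaving the transaction pool out of the analysis of EIP-1559 changes its conclusions. A pool with positive tolerance halves the local stability threshold. Even when the non-atomic dynamics converge globally because $\kappa^+<1$, a long-lived pool with tolerance above $d/(1+d)$ turns ordinary Poisson noise into full blocks at rate $T^{-1/2}$, up to logarithms. For a pool that never evicts, this rate persists across the responsive update rules of Theorem 3.13. On the other hand, when $\kappa^+<1$, transactions can wait for $T^{1/2-\delta}$ blocks, for any fixed $\delta>0$, while full blocks remain rarer than every inverse power of $T$.

Our bounds are asymptotic, and their logarithmic factors do not match. We have no matching stochastic upper bound in the range $\kappa\le1\le\kappa^+$, which is the single point $\kappa=1$ for Pareto valuations. Capped pools, strategic users and changing demand are outside our model.

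## References

[1] V. Buterin, E. Conner, R. Dudley, M. Slipper, I. Norden, and A. Bakhta. EIP-1559: Fee market change for ETH 1.0 chain. 2019.

[2] T. Roughgarden. Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559. arXiv:2012.00854, 2020.

[3] S. Leonardos, B. Monnot, D. Reijsbergen, S. Skoulakis, and G. Piliouras. Dynamical analysis of the EIP-1559 Ethereum fee market. arXiv:2102.10567, 2021.

[4] D. Reijsbergen, S. Sridhar, B. Monnot, S. Leonardos, S. Skoulakis, and G. Piliouras. Transaction fees on a honeymoon: Ethereum's EIP-1559 one month later. arXiv:2110.04753, 2021.

[5] S. Leonardos, D. Reijsbergen, B. Monnot, and G. Piliouras. Optimality despite chaos in fee markets. arXiv:2212.07175, 2022.

[6] M. V. X. Ferreira, D. J. Moroz, D. C. Parkes, and M. Stern. Dynamic posted-price mechanisms for the blockchain transaction-fee market. In *AFT '21*, pages 86–99, 2021.

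[7] Y. Zhou, J. Xiao, X. Wang, R. Cheng, and S. Zhang. On the (in)stability of adaptive fee mechanisms in multi-chain systems. arXiv:2610.23305, 2026.

[8] M. Babaioff and N. Nisan. On the welfare of EIP-1559 with patient bidders. arXiv:2502.20031, 2025.

[9] N. Nisan. Serial monopoly on blockchains. Manuscript, 2023.

[10] P. Penna and M. Schneider. Serial monopoly on blockchains with quasi-patient users. *ICML Agentic Markets Workshop*, 2024.

[11] S. H. Low and D. E. Lapsley. Optimization flow control, I: Basic algorithm and convergence. *IEEE/ACM Transactions on Networking*, 7(6):861–874, 1999.

[12] J. M. Swart. A simple rank-based Markov chain with self-organized criticality. arXiv:1405.3609, 2014.
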